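# Pairs, Fans, the Octahedron and the Cube: When Power-Mean Majorants of Quadratic Forms Are Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of concave weighted power means of finitely many real positive semidefinite quadratic forms has a natural family of quadratic upper bounds. The family is sharp if every quadratic majorant dominates one of its members. Peregudin proved sharpness for two forms and asked when it holds in general. We determine all sharp cases. A single mean of finite order is sharp exactly when its forms span a space of dimension at most two. For minima, the setting of Yuan's lemma, the sharp cases are assembled, without interaction, from four kinds of blocks: pairs, families with a common linear factor, and two exceptional families in three variables, attached to the octahedron and the cube. The last gives a seven-matrix Yuan lemma whose lower envelope is never convex. As an application, we determine the origin-symmetric polytopes of dimension at least three over which the semidefinite relaxation with finitely many linear cuts maximizes every quadratic form exactly. They are the linear images of the three-dimensional cube and octahedron.

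## 1 Introduction

A concave power mean is an infimum of linear functions, so a power mean of quadratic forms is an infimum of quadratic forms. We first fix notation for this construction, following Peregudin [1].

For $a\in\mathbb R^m_{\ge0}$ and positive weights $w$ with sum one, let $\operatorname{Mean}_{p,w}[a]=(\sum_i w_ia_i^p)^{1/p}$. Zero entries, the geometric mean $p=0$ and the minimum $p=-\infty$ are included by continuity. We identify a real symmetric matrix $A\in\mathbb S^n$ with the form $A(x)=x^\top Ax$, and write $\langle A,X\rangle=\operatorname{tr}[AX]$.

Take finitely many nonzero matrices $A_i\succeq0$, partitioned into groups $\mathcal I_k$ with powers $p_k\in[-\infty,1)$ and weights $w^k$. For $X\succeq0$, put

$$
f(X)=\sum_k\operatorname{Mean}_{p_k,w^k}\big[(\langle A_i,X\rangle)_{i\in\mathcal I_k}\big]=\inf_{\alpha\in\mathcal A}\langle A_\alpha,X\rangle,\qquad A_\alpha=\sum_i\alpha_iw_iA_i .
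$$

Here $\mathcal A$ consists of the vectors $\alpha\ge0$ whose weighted mean of order $p_k/(p_k-1)$ equals one in each group. For a single minimum, the $A_\alpha$ are the convex combinations of the $A_i$. We call the data *sharp* if, for every $B\in\mathbb S^n$,

$$
f(xx^\top)\le B(x)\ \ \forall x\qquad\Longrightarrow\qquad\exists\,\alpha\in\mathcal A:\ A_\alpha\preceq B. \tag{1}
$$

The opening question of [1] is when this holds. That paper proves (1) for a given $B$ whenever the lower envelope $V_{A,B}(a)=\inf\{B(x):A_i(x)=a_i\ \forall i\}$ is convex, and deduces that two forms are always sharp. This leaves the following question:

*How far beyond two forms does sharpness extend?*

We answer it for all powers, weights, groupings and dimensions. There are four contributions:

1. If some mean of finite order involves two nonproportional forms, sharpness confines the whole problem, up to a linear term, to their span.
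2. For minima, we construct a sharp family of seven forms in three variables whose lower envelope is nonconvex for every $B$.
3. We prove that this family and three known constructions generate all sharp sums of minima. This is the main result.
4. We apply the classification to quadratic maximization over symmetric polytopes.

These results concern (1) for all $B$ at once. They do not characterize exactness for an individual $B$.

Section 2 reviews earlier work. Section 3 reformulates sharpness and constructs the sharp families. Section 4 proves that there are no others. Section 5 contains the application, and Section 6 lists open questions.

## 2 Related Work

Three lines of research bear on the problem.

*Yuan-type alternatives.* For the minimum of two forms, (1) is Yuan's lemma [2]. Haeser [3] and Song and Xia [4] extend it to more matrices under rank or definiteness assumptions. These conditions, like lower-envelope convexity in [1], are sufficient ones and involve the majorant $B$. Chancelier and De Lara [5] characterize convexity of the lower envelope when the $A_i$ are the squared coordinates.

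*Rank-one generated cones.* A minimum is sharp exactly when it cuts the semidefinite cone into pieces generated by rank-one matrices. Linear sections with this property are studied in [6, 7]. The closest work is that of Argue, Kılınç-Karzan and Wang [8]. They prove that two linear inequalities cut out such a cone if and only if the two forms have a nontrivial semidefinite combination or a common linear factor. For more inequalities they give sufficient conditions: pairwise noninteraction, a common factor, or the three pairwise products of three linear forms. Our gluing rule, fans and octahedral blocks are versions of these conditions, and we claim no novelty for their sufficiency.

*Quadratic forms on polytopes.* Anstreicher and Burer [9] use complete positivity in order four to describe the quadratic moment hull of a square. Their argument handles three of the seven pieces of our cubical block. The other four are cones of Stieltjes matrices.

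To our knowledge, it has not been observed that these seven pieces fit together into a Yuan-type lemma, and no converse has been available for arbitrarily many forms.

## 3 Rank-One Splitting

A continuous, positively homogeneous function $h$ on the semidefinite cone *splits at* $X$ if

$$
X=\sum_r x_rx_r^\top\quad\text{and}\quad h(X)=\sum_r h(x_rx_r^\top)
$$

for some vectors $x_r$. It *splits* if it does so at every $X\succeq0$. This is the roof property of [10].

For $\operatorname{tr}X=1$, splitting at $X$ means that $(X,h(X))$ lies in the compact set $\operatorname{conv}\{(xx^\top,h(xx^\top)):\|x\|=1\}$. The set of splitting points is therefore closed, and it suffices to check $X\succ0$. Negating $h$ or adding a linear function preserves splitting. If a sum of convex functions of this kind splits, then so does each summand, by subadditivity.

**Proposition 3.1.** *The data are sharp if and only if $f$ splits.*

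*Proof.* By the minimax argument of [1, Section 4.1], the conclusion of (1) holds exactly when $f(X)\le\langle B,X\rangle$ for all $X\succeq0$. Let $\hat f(X)$ be the maximum of $\sum_r f(x_rx_r^\top)$ over all decompositions of $X$. By the compactness above, the maximum is attained, and $\hat f$ is concave and upper semicontinuous. Hence $\hat f$ is the infimum of the functions $\langle B,\cdot\rangle$ with $B$ satisfying the premise of (1). Concavity of $f$ gives $\hat f\le f$, so sharpness means $\hat f=f$. ∎

We use five standard facts.

- **(F1)** For $Q\in\mathbb S^n$, every $X\succeq0$ has a decomposition $\sum_r x_rx_r^\top$ in which all $Q(x_r)$ are equal [11].
- **(F2)** An entrywise nonnegative positive semidefinite matrix of order at most four is a sum of matrices $vv^\top$ with $v\ge0$ [12].
- **(F3)** A matrix $Y\succ0$ with nonpositive off-diagonal entries is a sum of matrices $vv^\top$ with $v_iv_j\le0$ for $i\ne j$. Indeed, $d=Y^{-1}\mathbf 1$ is positive and $\operatorname{diag}(d)Y\operatorname{diag}(d)$ is diagonally dominant.
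- **(F4)** A closed convex set with nonempty interior, other than the whole space or a half-space, is the convex hull of its boundary [13, Theorem 18.4].
- **(F5)** An indefinite form $Q$ is either irreducible or a product of two independent linear forms. If it is irreducible, it divides every polynomial that vanishes on an $(n-1)$-dimensional semialgebraic subset of $\{Q=0\}$. In both cases, the points with $Qx\ne0$ are dense in $\{Q=0\}$, and a quadratic form vanishing on $\{Q=0\}$ is a multiple of $Q$.

A *block* is a function of one of the following four kinds. In the last two, $Y=UXU^\top$, where $U\in\mathbb R^{3\times n}$ has rank three.

$$
\begin{aligned}
&\text{Pair:} && |\langle Q,X\rangle|.\\
&\text{Fan:} && \max_{1\le j\le m}u^\top Xv_j,\quad u\neq0.\\
&\text{Octahedron:} && |Y_{12}|+|Y_{13}|+|Y_{23}|.\\
&\text{Cube:} && \max\Big\{Y_{11},\,Y_{22},\,Y_{33},\ \max_{\sigma,\tau=\pm1}\big(\sigma Y_{13}+\tau Y_{23}-\sigma\tau Y_{12}\big)\Big\}.
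\end{aligned}
$$

At $Y=zz^\top$, the octahedral block equals $\tfrac12(\|z\|_1^2-\|z\|^2)$. The cubical block is invariant under signed permutations of $z$, and

$$
z_3^2-(\sigma z_1z_3+\tau z_2z_3-\sigma\tau z_1z_2)=(z_3-\sigma z_1)(z_3-\tau z_2). \tag{2}
$$

It therefore equals $\|z\|_\infty^2$ at $Y=zz^\top$. Moreover, two of its seven forms can tie for the maximum only where $|z_i|=|z_j|\ge|z_k|$. Here and below $\{i,j,k\}=\{1,2,3\}$.

A second description will be needed. Put $y_i=z_j+z_k$ and add $z_1z_2+z_1z_3+z_2z_3$ to each of the seven forms. They become

$$
0,\qquad y_iy_j,\qquad y_i(y_j+y_k-y_i). \tag{3}
$$

**Proposition 3.2.** *Every block splits.*

*Proof.* Let $X\succ0$. For a pair, use (F1). For a fan, put $x=Xu/\sqrt{u^\top Xu}$. Then $X-xx^\top$ is positive semidefinite and annihilates $u$, so its rank-one terms contribute zero.

For the other blocks, put $M=XU^\top Y^{-1}$. Then $UM=I$, and $X-MYM^\top$ is positive semidefinite and annihilated by $U$. Decompositions of $Y$ thus lift to $X$, and we may assume $U=I$.

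For the octahedron, change signs of coordinates so that the off-diagonal entries of $Y$ are all nonnegative or all nonpositive. Then apply (F2) or (F3).

For the cube, suppose first that $Y_{33}$ attains the maximum. Let $N$ be the $4\times3$ matrix of the linear forms $z_3\pm z_1$ and $z_3\pm z_2$. By (2), the six inequalities expressing maximality say exactly that the off-diagonal entries of $NYN^\top$ are nonnegative. By (F2), $NYN^\top=\sum_r v_rv_r^\top$ with $v_r\ge0$. Each $v_r$ lies in the range of $N$, say $v_r=Nx_r$. Then $Y=\sum_r x_rx_r^\top$, and the form $z_3^2$ is maximal at every $x_r$.

By symmetry, the only other case is that the form $0$ in (3) attains the maximum. In the coordinates $y$, the matrix then has nonpositive off-diagonal entries. By (F3), it decomposes into terms with all $y_iy_j\le0$. At each such term, $0$ is still maximal in (3). ∎

**Example 3.1 (A seven-matrix Yuan lemma).** Let $F_1,\dots,F_7$ be the forms of the cubical block with $U=I$, where $F_i=z_i^2$ for $i\le3$. Put $A_i=I-F_i\succeq0$. By Propositions 3.1 and 3.2, every quadratic majorant of $\min_iA_i(z)$ dominates a convex combination of the $A_i$.

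These matrices span $\mathbb S^3$. The domain of $V_{A,B}$ is thus an injective linear image of the nonconvex set $\{zz^\top\}$, so $V_{A,B}$ is nonconvex for every $B$.

The last four forms never lower the minimum, yet they cannot all be dropped. The form $F=\frac18\sum_{i<j}(z_i-z_j)^2$ is an average of four of the $F_i$, so $I-F$ is a majorant. A certificate using only $A_1,A_2,A_3$ would, after averaging over permutations, give $F\preceq I/3$. This fails at $z=(1,-1,0)$.

We next combine blocks. Let $h$ be a maximum of finitely many linear functions $\langle A,\cdot\rangle$. A form is *active* at $X$ if it attains the maximum there, and active at $x$ if it is active at $xx^\top$. After repetitions are merged, a form is *essential* if it alone is active at some $X\succ0$. Deleting the other forms does not change $h$. The same terms apply to minima. The *corner locus* $\Gamma(h)$ is the set of matrices $X\succ0$ at which $h$ is not differentiable.

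**Proposition 3.3.** *A finite sum $h=\sum_s h_s$ of blocks with pairwise disjoint corner loci splits.*

*Proof.* Let $X\in\Gamma(h_s)$. Choose two forms of $h_s$ active at $X$, and let $W$ be the convex cone of semidefinite matrices at which both are active. The positive definite part of $W$ is convex, dense in $W$, and contained in $\Gamma(h_s)$. It misses the other corner loci, so $h$ is linear on $W$. A decomposition that splits $h_s$ at $X$ has all its terms in $W$, and hence splits $h$. By closedness, $h$ splits at every point of $\overline{\Gamma(h)}$.

Any $X\succeq0$ lies in the cone $\mathcal C$ on which some essential form of $h$ is active. Since $h$ is linear on $\mathcal C$, it suffices to split $h$ at matrices that generate extreme rays of $\mathcal C$. If such a matrix lies outside $\overline{\Gamma(h)}$, then $\mathcal C$ coincides near it with the semidefinite cone. The matrix then has rank one. ∎

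## 4 Main Results: All Sharp Cases

Call a group *curved* if its power is finite and its matrices are not all proportional. A group of finite power that is not curved contributes a linear term to $f$. Throughout, *generic* means outside finitely many proper algebraic subsets.

### 4.1 Means of Finite Order

**Theorem 4.1 (Curved Groups).** *Let $A,A'$ be nonproportional members of a curved group, and let $\mathcal L$ be their span. The data are sharp if and only if both of the following hold:*

*(i) Every member of every curved group lies in $\mathcal L$.*

*(ii) In each group with $p_k=-\infty$, all differences of essential members lie in $\mathcal L$.*

*Proof.* Delete the linear groups of finite power and the inessential members of the minima. This does not affect splitting. Put $Q_c=A-cA'$, and let $\Delta$ be the nonempty open interval of those $c$ for which $Q_c$ is indefinite. The sets $\Sigma_c=\{X\succ0:\langle Q_c,X\rangle=0\}$, $c\in\Delta$, partition the positive definite cone.

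*Sufficiency.* Under (i) and (ii), $f$ is a linear function plus a positively homogeneous function of $(\langle A,X\rangle,\langle A',X\rangle)$. Given $X\in\Sigma_c$, use (F1) to decompose it with all $Q_c(x_r)=0$. The vectors $(A(x_r),A'(x_r))$ lie on one ray, so $f$ splits at $X$.

*Necessity.* Call $\alpha$ *optimal* at $X$ if $\langle A_\alpha,X\rangle=f(X)$. For a mean of finite order $p$ and a positive vector $a$, the optimal multiplier is $\alpha_i=(a_i/\operatorname{Mean}_{p,w}[a])^{p-1}$. By the equality case of Hölder's inequality, or of AM–GM when $p=0$, it is optimal only at multiples of $a$.

Call $x$ *regular* if all $A_i(x)$ are positive and the values within each minimum are distinct. Two different forms $Q_c$ have no common factor. Otherwise $A$ and $A'$, being semidefinite, would both be multiples of its square. By (F5), regular points are therefore dense in $\{Q_c=0\}$ for all but finitely many $c\in\Delta$. Fix such a $c$.

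Let $x,y$ be regular zeros of $Q_c$ with $x^\top Q_cy\ne0$, and split $f$ at $X=xx^\top+yy^\top$. A multiplier optimal at $X$ is optimal at every term. Thus every $x_r$ is a zero of $Q_c$ in $\operatorname{span}(x,y)$, and so is a multiple of $x$ or of $y$. Both directions occur, since $X$ has rank two. It follows that $x$ and $y$ give the same ratios in each curved group and the same minimizer in each minimum.

Any two regular zeros outside $\ker Q_c$ are joined by at most two such steps. If $Q_c$ is irreducible, pass through a generic zero. If it factors, points of different hyperplanes are joined directly. The ratios and minimizers are therefore constant on a dense subset of $\{Q_c=0\}$.

Let $A_i,A_j$ be nonproportional members of a curved group. A nonzero combination of them vanishes on $\{Q_c=0\}$, so $Q_c\in\operatorname{span}(A_i,A_j)$. Using two values of $c$ gives (i).

For a minimum, let $\Delta_i$ be the set of $c\in\Delta$ for which $A_i$ is active throughout $\Sigma_c$. These sets are closed in $\Delta$. By (F1) they cover all but finitely many points of $\Delta$, and hence all of it. Each is nonempty, because $A_i$ is essential. If $c\in\Delta_i\cap\Delta_j$, then $A_i-A_j$ is a multiple of $Q_c$. Connectedness of $\Delta$ gives (ii). ∎

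**Corollary 4.1 (Two Forms Are the Limit).** *For a single mean of order $-\infty<p<1$, the following are equivalent:*

*(i) The data are sharp.*

*(ii) The lower envelope $V_{A,B}$ is convex for every $B\succeq0$.*

*(iii) The matrices $A_i$ span a space of dimension at most two.*

*Proof.* The implications (iii) ⇒ (ii) ⇒ (i) follow from [1, Sections 3 and 4.1]. Theorem 4.1 gives (i) ⇒ (iii). ∎

### 4.2 Minima and Their Sums

**Theorem 4.2 (The Four Blocks).** *Suppose that no group is curved. The data are sharp if and only if*

$$
f(X)=\langle C,X\rangle-\sum_s h_s(X)\qquad(X\succeq0),
$$

*where $C\in\mathbb S^n$ and the $h_s$ are finitely many blocks with pairwise disjoint corner loci.*

Sufficiency follows from Propositions 3.1 and 3.3. For necessity, write

$$
H=-f=\max_{A\in\mathcal F}\langle A,\cdot\rangle,
$$

with $\mathcal F$ finite and every member essential. Differences of distinct members are then indefinite. No member is a convex combination of others, so no three are collinear.

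For $\mathcal S\subseteq\mathcal F$, let $H_{\mathcal S}$ be the maximum over $\mathcal S$. Call $\mathcal S$ *closed* if $|\mathcal S|\ge2$ and $H(xx^\top)=H_{\mathcal S}(xx^\top)$ whenever two members of $\mathcal S$ attain the latter value. The main step is the following statement, proved in Section 4.3 for arbitrary finite families of essential symmetric matrices.

**Proposition 4.1.** *If $H$ splits and $|\mathcal F|\ge2$, then $\mathcal F$ has a closed subfamily $\mathcal S$ for which $H_{\mathcal S}$ is a block plus a linear function.*

*Proof of necessity in Theorem 4.2.* We use induction on the number of connected components of $\Gamma(H)$. If there are none, $H$ is linear. Otherwise take $\mathcal S$ from Proposition 4.1.

Let $X\in\Gamma(H_{\mathcal S})$, and let $\mathcal S_X$ be the set of members that attain $H_{\mathcal S}(X)$. In a decomposition splitting $H_{\mathcal S}$ at $X$, these members tie at every term. Since $\mathcal S$ is closed, they are active for $H$ at every term, and hence at $X$. Thus $H=H_{\mathcal S}$ on $\Gamma(H_{\mathcal S})$.

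Suppose that some $A'\in\mathcal F\setminus\mathcal S$ is also active at $X$. For $A\in\mathcal S_X$, let $N_A$ be the cone of matrices $E\in\mathbb S^n$ for which $A$ maximizes $\langle\cdot,E\rangle$ over $\mathcal S_X$. If $E\in\partial N_A$, then $X+\varepsilon E\in\Gamma(H_{\mathcal S})$ for small $\varepsilon>0$. Consequently,

$$
\langle A-A',E\rangle\ge0\qquad(E\in\partial N_A).
$$

If $|\mathcal S_X|=2$, then $\partial N_A$ is a hyperplane, so $A'$ is collinear with the two members of $\mathcal S_X$. If $|\mathcal S_X|\ge3$, no $N_A$ is a half-space, and (F4) extends the inequality to all of $N_A$. These cones cover $\mathbb S^n$, so $A'\in\operatorname{conv}\mathcal S_X$. Both conclusions are impossible.

Hence $H'=H-H_{\mathcal S}$ vanishes near $\Gamma(H_{\mathcal S})$. Near every other positive definite matrix, it equals $H$ minus a linear function. So $H'$ is convex and piecewise linear, and $\Gamma(H')=\Gamma(H)\setminus\Gamma(H_{\mathcal S})$ has fewer components. It splits because $H=H'+H_{\mathcal S}$ does. The induction hypothesis completes the proof. ∎

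### 4.3 Finding a Block

We now prove Proposition 4.1. Let $Z_A$ be the closed symmetric cone of vectors at which $A\in\mathcal F$ is active. Steps 1–3 produce a pair or a fan whenever they can. Steps 4–8 show that the only alternatives are the octahedron and the cube.

*Step 1: Ties propagate.* Let $A,A'$ be active at $x$. Suppose that both are largest at $y$ among the forms active at $x$, and that $x^\top(A-A')y\ne0$. We claim that both are active at $y$.

For small $\varepsilon>0$, both are active at $X=xx^\top+\varepsilon yy^\top$. They are then active at every term of a decomposition splitting $H$ at $X$. The only zeros of $A-A'$ in $\operatorname{span}(x,y)$ are the multiples of $x$ and of $y$. Since $X$ has rank two, some term is a positive multiple of $yy^\top$.

*Step 2: Pairs.* No single form is active everywhere. The set of vectors with two or more active forms therefore disconnects $\mathbb R^n$. Hence $Z_A\cap Z_{A'}$ has dimension $n-1$ for some $A\ne A'$.

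Suppose that $Q=A-A'$ is irreducible, and let $Q(y)=0$ with $Qy\ne0$. No three members are collinear. So by (F5) there is $x\in Z_A\cap Z_{A'}$ with $x^\top Qy\ne0$ at which no third form is active. Step 1 gives $y\in Z_A$. By density, $\{Q=0\}\subseteq Z_A$, so $\{A,A'\}$ is closed and we are done. We may thus assume that $Q$ factors.

*Step 3: Fans.* A *sheet* consists of a hyperplane $L=\ker\ell$ and a maximal set $\mathcal S$ of at least two members that coincide on $L$, such that $Z_A\cap L$ has nonempty interior in $L$. This last set is the same for all $A\in\mathcal S$. There are finitely many sheets, and Step 2 provides one.

For $A\in\mathcal S$, put

$$
P(A,\ell)=\{y:\ \ell(y)=1,\ A(y)\ge A'(y)\ \text{for all }A'\in\mathcal S\}.
$$

Each nonzero difference $A-A'$ equals $\ell\ell'$, with $\ell'$ independent of $\ell$. So $P(A,\ell)$ is a proper polyhedron in the affine space $\{\ell=1\}$, defined by the inequalities $\ell'\ge0$.

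It has full dimension. To see this, write $\ell(x)=u^\top x$ and take $X\succ0$ at which $A$ alone is active. Then $\ell(Xu)>0$ and $\ell'(Xu)=\langle A-A',X\rangle>0$.

At a generic interior point $x$ of $Z_A\cap L$, the active set is exactly $\mathcal S$ and no $\ell'$ vanishes. Step 1 applied at $x$ gives the first inclusion in

$$
\partial P(A,\ell)\ \subseteq\ Z_A\cap\{\ell=1\}\ \subseteq\ P(A,\ell). \tag{4}
$$

If $L\subseteq Z_A$, then $\mathcal S$ is closed by (4), and $H_{\mathcal S}$ is a fan plus a linear function. From now on, assume that $L\not\subseteq Z_A$ for every sheet.

*Step 4: A signed graph.* Fix $A$. Take as nodes the hyperplanes $L_a=\ker\ell_a$ of the sheets containing $A$, and put $P_a=P(A,\ell_a)$.

A facet of $P_a$ comes from a difference $A-A'=\ell_a\ell'$. By (4), $\ker\ell'$ is itself a node $L_b$, so $A-A'=c\,\ell_a\ell_b$ with $c\neq0$. Join $a$ to $b$ by an edge carrying the sign of $c$. Then $P_b$ lies on one side of $L_a$, and (4) gives

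$$
P_b\cap L_a=Z_A\cap L_a\cap\{\ell_b=1\}. \tag{5}
$$

This set has dimension $n-2$, so it is a facet of $P_b$. Adjacency is therefore symmetric. We record three properties.

**(a)** For an edge $ab$, the product $\ell_a\ell_b$ is zero or has the sign of the edge at every point of $Z_A$.

**(b)** Every facet $P_b\cap L_a$ shares a ridge, meaning a face of dimension $n-3$, with another facet $P_b\cap L_{a'}$. The ridge spans $L_a\cap L_{a'}$, and $\ell_a,\ell_{a'},\ell_b$ are independent.

**(c)** The interior of $Z_A\cap L_a$ in $L_a$ has two components $J_a$ and $-J_a$, both convex cones. For every neighbour $b$ of $a$, the form $\ell_b$ has no zero on $J_a$.

Property (a) is immediate. For (b), the closed set $Z_A$ does not contain $L_a$. By (5), the facet is not a whole affine space, so it has a ridge.

For (c), take $a'$ as in (b). The product $\ell_b\ell_{a'}$ does not change sign on $Z_A\cap L_a$, and its factors are independent on $L_a$. So $\ell_b$ cannot vanish at an interior point. By (5), the interior is the double cone over the relative interior of the facet $P_b\cap L_a$.

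Let $G$ be a connected component of the graph. Call a cycle *negative* if the product of its signs is negative.

*Step 5: A component with a negative cycle is a triangle.* At a generic point of $J_a$, every $\ell_b$ with $b\ne a$ is nonzero. By (a), the graph $G-a$ has no negative cycle. A shortest negative cycle therefore passes through all nodes of $G$. It has no chord, so it is all of $G$.

Number the nodes $1,\dots,t$ along the cycle, and choose signs of the $\ell_a$ so that only the edge from $t$ to $1$ is negative. By (b), any three consecutive forms $\ell_a$ are independent. By (a), applied at generic points and extended by continuity,

$$
\ell_2,\dots,\ell_{t-1}\ge0\ \text{ on }P_1\cap L_t,\qquad \ell_3,\dots,\ell_t\le0\ \text{ on }P_1\cap L_2 .
$$

So $\ell_2,\dots,\ell_t$ all vanish on the common ridge, which spans a subspace of codimension two. For $t\ge4$, this contradicts the independence of $\ell_2,\ell_3,\ell_4$. Hence $t=3$.

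Now change signs so that all three edges are negative, and rescale the forms so that all three constants $c$ equal $-1$. We obtain independent linear forms $y_1,y_2,y_3$ with

$$
\begin{gathered}
A+y_iy_j\in\mathcal F,\qquad P(A,y_i)=\{y_i=1,\ y_j\le0,\ y_k\le0\},\\
J_i\cup-J_i=\{y_i=0,\ y_jy_k<0\}.
\end{gathered}\tag{6}
$$

We say that $A$ has *triangle type* in these three sheets.

*Step 6: Any other component comes from one convex cone.* If $G$ has no negative cycle, choose signs of the $\ell_a$ so that all edges are positive [14]. Put $K=\{x:\ell_a(x)\ge0\ \text{for all }a\in G\}$. We claim that

$$
P_a=K\cap\{\ell_a=1\}\qquad(a\in G). \tag{7}
$$

The inclusion $\supseteq$ is clear, since $P_a$ is defined by its facet inequalities.

By (a), the forms in each component of $G-a$ have a common sign at a generic point of $J_a$. The component contains a neighbour of $a$, so by (c) this sign does not depend on the point. Call $a$ *mixed* if both signs occur among the components.

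If $a$ is not mixed, then $P_b\cap L_a\subseteq K$ for each neighbour $b$. By (b) and (F4),

$$
P_b\subseteq K\quad\text{whenever $b$ has no mixed neighbour.} \tag{8}
$$

It remains to exclude mixed nodes.

Suppose that there is one. Among all mixed nodes $c$ and components $\mathcal D$ of $G-c$, choose a pair with $|\mathcal D|$ least. No node $d\in\mathcal D$ is mixed, since $G-d$ would then have a component inside $\mathcal D\setminus\{d\}$. Choose the sign of $J_c$ so that the forms in $\mathcal D$ are positive at its generic points. Fix a node $b$ whose form is negative there.

Let $a\in\mathcal D$. By (4), $P_a$ contains generic points of $J_c$, and these lie outside $K$. By (8), $a$ is adjacent to $c$. By (b), the facet $P_a\cap L_c$ shares a ridge with a facet $P_a\cap L_{a'}$, where $a'\in\mathcal D$. The form $\ell_b$ is nonpositive on the first facet and nonnegative on the second, so it vanishes on the ridge. The ridge therefore spans

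$$
L_c\cap L_{a'}=L_c\cap L_b .
$$

Thus $\ell_a$ does not vanish identically on $L_c\cap L_b$, whereas $\ell_{a'}$ does. But the first conclusion holds for every node of $\mathcal D$, including $a'$. This contradiction proves (7).

By (5) and (7), the recession cone $K\cap L_a$ of $P_a$ is $\overline{J_a}$ or $-\overline{J_a}$. We say that $A$ has *convex type* in the sheets of $G$.

*Step 7: Every sheet has four members.* Fix a sheet on $L=\ker\ell$, and write its members as $A=A_0+\ell\lambda_A$. They share the cones $\pm J$. The recession cone of $P(A,\ell)$ is the part of $L$ on which $\lambda_A$ is largest. The $\lambda_A$ are distinct on $L$, so these cones cover $L$ and have disjoint interiors.

At most two members can have convex type, while (b) requires at least three members. So some member $T$ has triangle type. Use the coordinates (6) for $T$, with $\ell=y_1$.

The forms $y_2,y_3$ divide $L$ into four quadrants, of which $\pm\overline J$ are two. By (6), the recession cone of any member of triangle type is one of the other two. Hence the sheet has exactly four members, one for each quadrant.

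Three of them are $T$, $T+y_1y_2$ and $T+y_1y_3$. Their quadrants must be $\{y_2,y_3\le0\}$, $\{y_2\ge0\ge y_3\}$ and $\{y_3\ge0\ge y_2\}$, respectively. The fourth member $T+y_1\lambda$ has the positive quadrant, and continuity of the maximum forces $\lambda=y_2+y_3$ on $L$. In particular, in every sheet the four restrictions $\lambda_A|_L$ are the vertices of a parallelogram.

Apply this to each of the three sheets of $T$. The sheet on $\ker y_i$ consists of

$$
T,\qquad T+y_iy_j,\qquad T+y_iy_k,\qquad T_i=T+y_i(y_j+y_k-\gamma_iy_i). \tag{9}
$$

The middle two have convex type, and $T_i$ has triangle type. Also $\gamma_i\ge0$, because $P(T,y_i)$ contains the points with $y_i=1$ and $y_j=y_k=0$.

*Step 8: The cube and the octahedron.* Consider $R=T+y_1y_2$. By (9),

$$
\begin{aligned}
P(R,y_1)&=\{y_1=1,\ y_2\ge0,\ y_3\le\min(\gamma_1y_1,\,y_2)\},\\
P(R,y_2)&=\{y_2=1,\ y_1\ge0,\ y_3\le\min(y_1,\,\gamma_2y_2)\}.
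\end{aligned}
$$

The two nodes are joined by a positive edge in the graph of $R$. By (7), these polyhedra are slices of a single cone. Therefore

$$
\min(\gamma_1y_1,y_2)=\min(y_1,\gamma_2y_2)\qquad(y_1,y_2>0).
$$

This forces $\gamma_1=\gamma_2\in\{0,1\}$. By symmetry, the $\gamma_i$ are all one or all zero.

Suppose that they are all one. The seven forms in (9) are then $T$ plus the forms (3), so they give a cubical block. They can tie only where $|z_j|=|z_k|\ge|z_i|$. Such points with $z_j=-z_k$ satisfy $y_i=0$ and $y_jy_k\le0$, so they lie in $Z_T$ by (6). Those with $z_j=z_k$ lie in the closed double cone over

$$
\{y_i=1,\ 0\le y_j=y_k\le1\}\subseteq\partial P(T+y_iy_j,\,y_i),
$$

where $T+y_iy_j$ is active by (4). The subfamily is closed.

Suppose that they are all zero. Then $P(T_1,y_1)=\{y_1=1,\ y_2,y_3\ge0\}$. So the triangle of $T_1$ has the same three hyperplanes as that of $T$, with signs given by $y_1y_2\ge0$, $y_1y_3\ge0$ and $y_2y_3\le0$. Its third edge provides a member $T_1+cy_2y_3$ with $c>0$. The sheet of $T_1$ on $\ker y_2$ thus consists of

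$$
T+y_1y_3+y_2\lambda,\qquad\lambda\in\{0,\ y_1,\ y_3,\ y_1+cy_3\}.
$$

The parallelogram property gives $c=1$. Hence $\mathcal F$ contains all eight forms obtained by adding to $T$ a subset of $\{y_1y_2,y_1y_3,y_2y_3\}$. Their maximum is an octahedral block plus a linear function.

These forms can tie only where some $y_i$ vanishes. On $\ker y_2$, the form $T$ is active where $y_1y_3\le0$, and $T_1$ is active where $y_1y_3\ge0$. Both statements follow from (6). The other two hyperplanes are symmetric, so the subfamily is closed. ∎

## 5 An Application to Quadratic Maximization over Polytopes

The semidefinite relaxation of a quadratic program is commonly strengthened by linear cuts. We ask when finitely many cuts make it exact for every homogeneous objective.

*Problem formulation.* Let $\Pi=-\Pi\subset\mathbb R^n$ be a polytope with nonempty interior and norm $\|\cdot\|_\Pi$. Maximizing a quadratic form over $\Pi$ amounts to maximizing a linear function over

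$$
M(\Pi)=\operatorname{conv}\{xx^\top:x\in\Pi\}.
$$

Finitely many cuts in the variable $X$ suffice exactly when $M(\Pi)$ is the intersection of the semidefinite cone with a polyhedron.

**Corollary 5.1 (The Cube and the Octahedron).** *Let $n\ge3$. Then $M(\Pi)$ is such an intersection if and only if $n=3$ and $\Pi$ is a linear image of the cube or of the octahedron.*

*Proof.* If a convex function $H$ splits and $H(xx^\top)=\|x\|_\Pi^2$, then $M(\Pi)=\{X\succeq0:H(X)\le1\}$. For the cube, take $H$ to be the cubical block. For the octahedron, take $H(X)=\sum_{i,j}|X_{ij}|$.

Conversely, suppose that $M(\Pi)$ is such an intersection. It contains all sufficiently small semidefinite matrices, so we may write it as $\{X\succeq0:H(X)\le1\}$, where $H$ is a finite maximum of essential forms. Then $H$ is the gauge of $M(\Pi)$. It splits and satisfies $H(xx^\top)=\|x\|_\Pi^2$.

A polygonal norm is not Euclidean, so no form is active throughout a two-dimensional subspace. In particular, $H$ is not linear. Run the proof of Proposition 4.1.

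It cannot stop in Step 2. The function $\|x\|_\Pi^2$ would then be nondifferentiable along an irreducible quadric, whereas it is smooth outside finitely many hyperplanes. It cannot stop in Step 3, since a form would be active on a whole hyperplane. It therefore reaches Step 8. By (6), $T$ is active on $\{y_1=y_2=0\}$, so $n=3$.

The closed subfamily $\mathcal S$ divides $\mathbb R^3$ into eight orthants or into the six cones over the faces of a cube. Let $K$ be one of these cones, and let $R\in\mathcal S$ be the member that is largest on $K$. Since $\mathcal S$ is closed, $R$ is active on $\partial K$.

At a generic point of $\partial K$, the active forms make up a sheet, so there are exactly four of them. Four members of $\mathcal S$ already tie there. No other form is active nearby, and so $R(x)=\|x\|_\Pi^2$ on an open set. Hence $R=\varphi^2$ for a linear form $\varphi$ defining a facet of $\Pi$.

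The set $\partial K\setminus\{0\}$ is connected, so after a sign change $\|x\|_\Pi=\varphi(x)$ on $\partial K$. By convexity, this holds throughout $K$. A norm that is linear on each orthant has an octahedral unit ball. A symmetric three-dimensional polytope with at most six facets is a parallelepiped. ∎

## 6 Conclusions

We have determined when the quadratic upper bounds of [1] are best possible. For a mean of finite order, the two-form theorem extends no further than the span of two forms, and convexity of the lower envelope for all $B$ is necessary as well as sufficient. For minima, that condition can fail for every $B$ while the certificate remains lossless. All sharp sums of minima are built from pairs, fans, octahedra and cubes.

Two questions remain. Which blocks occur for complex Hermitian forms? There a quadratic equation leaves a circle of projective solutions in a two-dimensional subspace, so Step 1 needs a replacement. Can the signed graph of Step 4 also classify a single full-dimensional rank-one generated cone with finitely many linear constraints? Our proof uses the fact that all neighbouring cones have the same property.
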